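# The Minimax Error of Distributionally Robust Reinforcement Learning with Arbitrary Symmetric Norms

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many samples from a generative model are needed to solve a robust Markov decision process whose uncertainty sets are balls of an arbitrary symmetric norm. No smoothness is assumed. We prove upper and lower bounds built from the same two terms. The first is a variance term. The second, which we call the *sampling excess*, measures how far sampling noise pushes a perturbation out of the ball. The bounds match up to logarithmic factors, jointly in the norm, the number of states, the horizon, the radius and the sample size. The match holds after a burn-in that does not depend on the accuracy, and for large balls it allows a small relative change of radius. In this range the bias of model-based planning is a limit for every algorithm, even when the norm is smooth. We derive explicit rates for the Euclidean norm and for a family joining $L_\infty$ to total variation. We also show that robust reinforcement learning can be uniformly as easy as standard reinforcement learning only for norms close to total variation.

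## 1 Introduction

A policy learned in a simulator is usually deployed under somewhat different dynamics. Robust Markov decision processes (RMDPs) [Iyengar, 2005, Nilim and El Ghaoui, 2005] model this by letting an adversary replace each transition distribution with a nearby one. The choice of distance determines both the protection obtained and the amount of data required.

Let $S$ be the number of states, $H=1/(1-\gamma)$ the horizon and $\sigma$ the radius, and put $R=\min\{H,1/\sigma\}$. Standard reinforcement learning (RL) needs $\widetilde\Theta(H^3/\varepsilon^2)$ samples per state-action pair [Azar et al., 2013]. For total variation (TV) balls, Shi et al. [2023] proved the smaller rate $\widetilde\Theta(H^2R/\varepsilon^2)$.

Clavier et al. [2024] asked whether general norms behave in the same way. For smooth $L_p$ norms they state the TV rate plus a term involving a bound $C_S$ on the Hessian of the norm. That term grows with $S$, has no counterpart in their lower bound, and is undefined for nonsmooth norms. This leaves two questions.

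*What property of a norm determines the sample complexity of robust RL?*

*Is the cost attached to the geometry of the norm intrinsic, or can a better algorithm remove it?*

One might expect the cost to be removable. It comes from the bias of a plug-in estimate, and for a smooth functional such as $\sum_iP_i^2$ that bias can be corrected exactly.

| Reference | Norm | Upper bound | Lower bound |
|---|---|---|---|
| Shi et al. [2023] | TV | $\frac{H^2R}{\varepsilon^2}$ | same |
| Clavier et al. [2024] | smooth $L_p$ | $\frac{H^2R}{\varepsilon^2}+\frac{H^2C_S\Vert\mathbf 1\Vert_*}{\varepsilon}$ (see Section 4.1) | $\frac{H^2R}{\varepsilon^2}$ |
| This paper | any symmetric norm | $\frac{H^2(R+mR^2)}{\varepsilon^2}+\beta^{-1}(\varepsilon/H)$ | same |
| This paper | $L_2$ | $\frac{H^2(R+mR^2)}{\varepsilon^2}+\frac{HRS}{\varepsilon}$ | same |
| This paper | sum of the $k$ largest absolute entries | $\frac{H^2}{\varepsilon^2}\big(R+mR^2+mR^2\frac{(S-k)^2}{S}\big)$ | same |

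Table 1: Samples per state-action pair, up to logarithmic factors in sample size and accuracy. Here $m$ bounds the mass the adversary can move and $\beta$ is the sampling excess. Section 4 gives the ranges of validity.

**Main contributions.** We answer both questions for symmetric norms and $sa$-rectangular sets.

- For every symmetric norm, we bound the error of model-based planning by a variance term plus the sampling excess (Theorem 1).
- We prove a lower bound with the same two terms for every algorithm (Theorem 2). To our knowledge, no earlier lower bound for RMDPs reflects the shape of a general norm.
- We compute the excess in examples, and show that only norms close to TV can make robust RL uniformly as easy as standard RL (Section 4.2).
- The lower bound uses the nonnegativity of probabilities. For any norm, a minimax argument produces a value function that turns the whole plug-in bias into a gap that samples cannot detect. The upper bound uses a convex potential with only $O(\log S)$ centers to obtain the matching dependence on the horizon.

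## 2 Problem Formulation: Robust Markov Decision Processes

**Standard MDPs.** The state space is $\mathcal S=\{1,\dots,S\}$ and there are $A$ actions, with $S,A\ge2$. The discount factor is $\gamma\in[1/2,1)$, the rewards $r(s,a)\in[0,1]$ are known, and the nominal kernel has rows $P^0_{s,a}\in\Delta(\mathcal S)$. Policies are stationary and may be randomized.

We write $\mathbf 1_E$ for the indicator of a state or set, $\mathrm{sp}(V)=\max V-\min V$, and $y^\downarrow$ for the decreasing rearrangement of $y$. The sum of the $j$ largest entries of $y$ is $T_j(y)$. The letters $c,C$ denote positive universal constants.

**Definition 1** (Symmetric norms). *A norm on $\mathbb R^S$ is symmetric if it is invariant under permutations and sign changes of the coordinates. Let $\varphi(k)$ be the norm of the indicator of $k$ states, normalized by $\varphi(1)=1$. The dual norm is $\|\cdot\|_*$.*

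This class contains all $L_p$, Orlicz and Lorentz norms, and it is closed under sums and maxima.

**Distributionally robust MDPs.** For $\sigma\in(0,1]$ let
$$\mathcal U(P)=\{Q\in\Delta(\mathcal S):\|Q-P\|\le\sigma\},\qquad F(P,V)=\min_{Q\in\mathcal U(P)}QV.$$
The robust value $V^\pi$ is the smallest discounted value of $\pi$ over kernels with rows in $\mathcal U(P^0_{s,a})$. It is the fixed point of the monotone $\gamma$-contraction
$$\mathcal T^\pi V(s)=\sum_a\pi(a|s)\big[r(s,a)+\gamma F(P^0_{s,a},V)\big].$$
The optimal value $V^\star$ is the fixed point of $\mathcal T=\max_\pi\mathcal T^\pi$, and a deterministic policy $\pi^\star$ attains it [Iyengar, 2005]. The *error* of a policy is $\|V^\star-V^\pi\|_\infty$.

Two parameters recur:
$$R=\min\{H,1/\sigma\},\qquad m=\min\{1,\sigma S/\varphi(S)\}.$$
The range of $V^\star$ is at most $4R$, and the adversary can move mass at most $m$ (Section 8).

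## 3 Model-Based Planning and the Sampling Excess

**Generative model.** As in Clavier et al. [2024], the learner receives $N$ independent samples from each row of $P^0$, so $NSA$ in total. Let $\widehat P^0$ be the empirical kernel. Let $\widehat V$ and $\widehat\pi$ be the optimal value and a deterministic optimal policy of the RMDP centered at $\widehat P^0$.

**Sampling excess.** Let $d\ge0$ with $\|d\|_1\le1$. Make $N$ independent draws, each equal to state $i$ with probability $d_i$ and discarded with the remaining probability. Let $\widehat d_N$ be the vector of counts divided by $N$.

**Definition 2.** *A configuration consists of a set $I\subseteq\mathcal S$ and vectors $d,e,u,w\in\mathbb R_+^S$ such that $d,u$ vanish outside $I$, the vectors $e,w$ vanish on $I$, and*
$$\|d+e\|\le\sigma,\quad \|d\|_1=\|e\|_1\le1,\quad u,w\le R,\quad \min_{t\in\mathbb R}\sum_ie_i|w_i-t|\le1.\tag{1}$$
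*Its excess is*
$$G_N=\mathbb E\langle u^\downarrow,\widehat d_N^{\,\downarrow}\rangle+\langle w,e\rangle-\sigma\|u+w\|_*.$$
*The sampling excess $\beta(N)$ is the supremum of $G_N$ over configurations. We write $\beta_{c_0}(N)$ for the supremum restricted to $\|d\|_1\le1-c_0$.*

Here $d$ is the mass the adversary removes, $e$ is the mass it adds, and $u,w$ are dual prices. The excess involves no MDP and no estimator.

For a geometric reading, place $\bar d=\mathbb E\widehat d_N^{\,\downarrow}$ on $I$. Let $D(N)$ be the largest $L_1$ distance from $\bar d+e$ to the ball of radius $\sigma$. Duality for this distance gives
$$D(N)\le\beta(N)\le R\,D(N).$$
The last constraint in (1) decides how much of the factor $R$ a sequential problem can realize.

## 4 Theoretical guarantees

### 4.1 Arbitrary symmetric norms

**Theorem 1** (Upper bound). *For every symmetric norm, every $N\ge1$ and every $\delta\in(0,1)$, with probability at least $1-\delta$,*
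$$\|V^\star-V^{\widehat\pi}\|_\infty\le C\log(2S)\log(2R)\,H\left[\sqrt{\frac{(R+mR^2)\log(SAHN/\delta)}{N}}+\beta(N)\right].$$

**Theorem 2** (Lower bound). *Consider any symmetric norm, $\sigma\le1/8$ and $c_0\in(0,1/2]$. Let the integers $N,n\ge1$ satisfy $n\ge Cc_0^{-2}N\log^5(100Sn)$, and put*
$$\kappa=1+R\min\{m,\sqrt{mS/N}\}.$$
*For every algorithm using $N$ samples per state-action pair, there is an RMDP on which, with probability at least $1/4$, its error is at least*
$$cH\min\left\{1,\ \sqrt{\frac{R+mR^2}{N}}+\frac{\beta_{c_0}(n)}{\kappa}\right\}.$$

The proofs are in Sections 9 and 10.

• **Near minimax optimality.** Apart from logarithms, the bounds differ only through $\kappa$ and $c_0$.

We have $\kappa\le2$ once $N\ge mSR^2$, a burn-in independent of the accuracy. No burn-in is needed when $mR=O(1)$. That case covers bounded horizons, constant radii, and all norms within a constant factor of $L_1$.

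If $\sigma\le\varphi(S)/S$, every configuration has $\|d\|_1\le1/2$, so $\beta_{c_0}=\beta$. For larger radii, $\beta_{c_0}$ at radius $(1-c_0)\sigma$ is at least $(1-c_0)$ times $\beta$ at radius $\sigma$ (Section 8). The lower bound at the slightly smaller radius then matches the upper bound at $\sigma$.

In this sense the minimax error is
$$\widetilde\Theta\Big(H\min\Big\{1,\sqrt{(R+mR^2)/N}+\beta(N)\Big\}\Big),$$
and the plug-in policy attains it for every symmetric norm.

• **Comparisons with prior work.** For $L_1$ we have $m=\sigma$ and $\beta=0$, which recovers the rate of Shi et al. [2023].

For $L_2$ with $\sigma=1/H$ and $S=H^2$, Theorem 2 requires $N\gtrsim H^4/\varepsilon^2$. At $\varepsilon=1/H$ this exceeds the bound in Theorem 1 of Clavier et al. [2024] by a factor $H$, so that theorem cannot hold as stated. Equation (69) of its submitted version bounds the $L_1$ size of a perturbation by its radius, which loses the factor $m/\sigma$. The examples below also rule out the $S$-free bound $\widetilde O(H^4/\varepsilon^2)$ stated for all $L_p$ norms by Clavier et al. [2023].

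### 4.2 Explicit rates and comparison with standard RL

**Proposition 1.** *Let $S$ be a multiple of $4$, $\sigma\le\varphi(S)/S$ and $N\ge S/m$.*

*(a) For the $L_2$ norm, $cRS/N\le\beta(N)\le CRS/N$.*

*(b) For $\|y\|=T_k(|y|)$ with $1\le k\le S$,*
$$c\Big(1-\frac kS\Big)R\sqrt{\frac{mS}N}\le\beta(N)\le C\Big(1-\frac kS\Big)R\sqrt{\frac{mS\log S}N}.$$

By (a), a term of order $S/\varepsilon$ per state-action pair is necessary for the Euclidean ball. The family in (b) joins $L_\infty$ to $L_1$. For $k=(1-\eta)S$ the norm lies between $(1-\eta)\|y\|_1$ and $\|y\|_1$. Yet for $\eta\le1/2$ and $\sigma\ge1/H$ it needs about $1+\eta^2S$ times as many samples as TV.

**Corollary 1** (Rigidity of TV). *Fix a symmetric norm and $M\ge1$. Suppose that for all $\sigma\le1/8$, $\gamma\ge1/2$ and $N$, some algorithm has expected error at most $\sqrt{MH^3/N}$ on every RMDP. Then $\|y\|\ge c\|y\|_1/M$ for all $y$. Moreover, $a_k=\varphi(k)/k$ satisfies*
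$$0\le a_k-a_{\lfloor S/2\rfloor}\le C\sqrt{M\log^5(2S)/k}\qquad(k\le S/2).$$

Thus a norm that never costs much more than standard RL must be equivalent to $L_1$, and nearly proportional to it on large flat vectors. Both statements are proved in Section 11.

## 5 Conclusion

For symmetric norms, the statistical cost of robustness is governed by the range of the value function, the movable mass and the sampling excess. Where our bounds match, correcting the bias of the empirical RMDP gains at most logarithmic factors in the worst case. Weighted norms and $s$-rectangular sets are not covered by our analysis.

## 6 Other related works

**Robust and standard RL.** Bounds for particular divergences appear in Yang et al. [2022], Li et al. [2025] and Wang et al. [2026]. For average-reward TV balls, Yang et al. [2026] find a term analogous to $mR^2$. Zurek and Chen [2026] give a sharp analysis of non-robust plug-in planning.

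Our Lemma 2 is the range bound of Shi et al. [2023] and Clavier et al. [2024], and Lemma 1 is a form of the dual in the latter. The decoupling in Section 9.2 is due to Agarwal et al. [2020]. The quadratic part of our potential plays the role of the total variance lemma of Azar et al. [2013].

**Functional estimation.** Lower bounds by matching moments go back to Lepski et al. [1999], and we use their Poisson form [Wu and Yang, 2016]. The hardness of testing positivity [Juditsky and Nemirovski, 2002] and of tolerant testing [Canonne et al., 2022] are the closest antecedents of our priors. Those works treat a fixed nonsmooth problem. Here the functional must be constructed from an arbitrary norm.

## 7 Discussion on the hypotheses of Theorems 1 and 2

- *Where does a gap remain?* When $mR\gg1$ and $N\ll mSR^2$, the excess terms differ by the factor $\kappa\le1+R$. We do not determine the minimax rate there.
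- *Why is $c_0$ needed?* The hard instances add a little mass on top of $d$, which requires room in the simplex.
- *Which sampling model is covered?* Theorem 2 concerns $N$ samples from each pair. It makes no claim about adaptive allocation.

## 8 Preliminaries

If $T_j(|y|)\le T_j(|y'|)$ for all $j$, then $\|y\|\le\|y'\|$ for every symmetric norm, including the dual norm [Bhatia, 1997, Chapter IV]. Consequently $\varphi(k)/k$ is nonincreasing, and for $|E|=k$,
$$\|y\|_\infty\le\|y\|\le\|y\|_1,\qquad \|y\|\ge\frac{\varphi(k)}k\sum_{i\in E}|y_i|,\qquad\|\mathbf 1_E\|_*=\frac k{\varphi(k)}.\tag{2}$$
In particular, a perturbation of norm at most $\sigma$ moves mass at most $\min\{1,\sigma S/(2\varphi(S))\}\le m$.

For any configuration, $\langle u^\downarrow,d^\downarrow\rangle+\langle w,e\rangle\le\sigma\|u+w\|_*$. Since sorting is an $L_1$ contraction,
$$G_N\le R\,\mathbb E\|\widehat d_N-d\|_1\le2R\min\{m,\sqrt{mS/N}\}.\tag{3}$$

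Multiplying $d,e,\sigma$ by $1-c_0$ gives another configuration. Its samples are obtained by keeping each original sample with probability $1-c_0$. By Jensen's inequality its excess is at least $(1-c_0)G_N$. This proves the comparison of radii used in Section 4.1.

The variable $NT_j(\widehat d_N)$ is a supremum of sums of independent $[0,1]$ variables, so it is self-bounding. By Boucheron et al. [2013, Theorem 6.12], with probability at least $1-\exp(-\ell)$,
$$T_j(\widehat d_N)\le\mathbb ET_j(\widehat d_N)+\sqrt{2\|d\|_1\ell/N}+\ell/N.\tag{4}$$

**Lemma 1** (Duality). *If $\omega\in\mathbb R$ and $\omega+z\le V$, then $F(P,V)\ge\omega+Pz-\sigma\|z\|_*$. Equality holds for some pair with*
$$\min V\le\omega\le\max V,\qquad\min\{V-\omega,0\}\le z\le V-\omega.\tag{5}$$
*For that pair, $\omega+z=V$ on the support of every minimizer $Q$.*

*Proof.* For $Q\in\mathcal U(P)$ we have $\omega+Pz-\sigma\|z\|_*\le\omega+Qz\le QV$. Since $\sigma>0$, convex duality gives a pair attaining $F(P,V)$, and the last assertion follows.

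Replacing $z$ by $\max\{z,\min\{V-\omega,0\}\}$ does not decrease $z$ or increase $|z|$. If now $\omega>\max V$, use $(\max V,V-\max V)$. If $\omega<\min V$, use $(\min V,(z+\omega-\min V)_+)$. Neither change decreases the objective. ∎

**Lemma 2** (Range). *For every nominal kernel, $\mathrm{sp}(V^\star)\le4R$.*

*Proof.* By (2), the adversary may mix any row with a point mass at a minimizer of $V^\star$, giving that mass weight $\sigma/2$. Hence $\max V^\star\le1+\gamma(\max V^\star-\sigma\,\mathrm{sp}(V^\star)/2)$, so $\mathrm{sp}(V^\star)\le4/\sigma$. Also $0\le V^\star\le H$. ∎

**Lemma 3** (Ordered worst case). *If $V_1\le\dots\le V_S$, then some minimizer $Q$ for $F(P,V)$ has $(Q_i-P_i)_+$ nonincreasing in $i$.*

*Proof.* Among minimizers choose one minimizing $\sum_iiQ_i$, and put $y=Q-P$. Suppose $i<j$ and $y_j>\max\{y_i,0\}$. Move a small mass from $j$ to $i$. The new perturbation is a convex combination of $y$ and a permutation of $y$, so it is feasible. The move does not increase $QV$ and decreases $\sum_iiQ_i$, a contradiction. ∎

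## 9 Proof of the upper bound: Theorem 1

### 9.1 Technical lemmas

Fix $V$ with $\mathrm{sp}(V)\le6R$, and label the states so that $V_1\le\dots\le V_S$. Let $\chi(t)=(1+|t|)\log(1+|t|)-|t|$, so that $\chi''(t)=1/(1+|t|)$. Define the convex function
$$\Phi_V(t)=\frac{(t-V_1)^2}{6R}+\sum_{0\le j\le\log_2S}\chi(t-V_{2^j}),\qquad t\in[V_1,V_S].$$
With $\Lambda=2+(1+\log_2S)\log(1+6R)$, we have $|\Phi_V'|\le\Lambda$ and $0\le\Phi_V\le6R\Lambda$. Functions act on vectors entrywise.

**Lemma 4.** *Let $Q\in\Delta(\mathcal S)$, and let $0\le e\le Q$ be nonincreasing. Put $\bar V=QV$ and $J=Q\Phi_V(V)-\Phi_V(\bar V)$. Then*
$$\mathrm{Var}_Q(V)\le6RJ,\qquad\sum_ie_i|V_i-\bar V|\le1+8J.$$

*Proof.* The first bound comes from the quadratic term. For the second, let
$$t_i=|V_i-\bar V|,\qquad \rho=\min_jt_{2^j},\qquad B_i=\Phi_V(V_i)-\Phi_V(\bar V)-\Phi_V'(\bar V)(V_i-\bar V).$$
Then $\sum_iQ_iB_i=J$. The summand of $\Phi_V$ centered nearest to $\bar V$ gives $B_i\ge t_i^2/(2(1+\rho+t_i))$. If $t_i\ge\rho$, this implies $t_i\le4B_i+1/2$. Therefore
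$$\sum_{i:\,t_i\ge\rho}e_it_i\le4J+1/2.$$
The indices with $t_i<\rho$ form an interval containing no power of two. If it is nonempty, it lies in some $(2^j,2^{j+1})$. The indices $1,\dots,2^j$ are more numerous, carry weights at least as large, and have $t_i\ge\rho$. So the interval contributes no more than the displayed sum. ∎

For $\ell\ge1$ put $\mathcal E=\sqrt{(R+mR^2)\ell/N}+\beta(N)$.

**Lemma 5.** *There is a universal $C_1\ge1$ with the following property. Let $\lambda=2C_1\mathcal E$, assume $\lambda\Lambda\le1/2$, and put $\psi(t)=t+\lambda\Phi_V(t)$. Let $\widehat P$ be the empirical law of $N$ samples from $P$. With probability at least $1-(S+4)\exp(-\ell)$,*
$$F(P,\psi(V))\ge\psi(F(\widehat P,V))-\lambda,\tag{6}$$
$$F(\widehat P,\psi(V))\ge\psi(F(P,V))-\lambda.\tag{7}$$

*Proof.* The assumption gives $1/2\le\psi'\le3/2$ and $R\ell/N\le\mathcal E^2\le\mathcal E$. Put $U=\psi(V)$ and take $Q$ from Lemma 3 for $(P,U)$. Let
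$$d=(P-Q)_+,\qquad e=(Q-P)_+,\qquad y=\min\{P,Q\}.$$
With $\bar V$ and $J$ as in Lemma 4,
$$F(P,U)=\psi(\bar V)+\lambda J.\tag{8}$$

*Proof of (6).* Mark each sample at $i$ independently with probability $d_i/P_i$. This splits $\widehat P=\widehat d+\widehat y$. Put $\zeta=\sqrt{2m\ell/N}+\ell/N$. By (4), Bernstein's inequality and $y\le Q$, outside probability $(S+3)\exp(-\ell)$ we have
$$T_j(\widehat d)\le\mathbb ET_j(\widehat d)+\zeta\ \text{ for all }j,\qquad\big|\|\widehat d\|_1-\|d\|_1\big|\le\zeta,$$
$$(\widehat y-y)(V-\bar V)\le\sqrt{2\ell\,\mathrm{Var}_Q(V)/N}+12R\ell/N.$$

Let $(\omega,z)$ be optimal for $(\widehat P,V)$ and satisfy (5). Set $I=\{i:e_i=0\}$, $u=z_+\mathbf 1_I$ and $w=(\omega-V)_+\mathbf 1_{I^c}$. Then $u+w\le|z|\le6R$, and
$$F(\widehat P,V)\le\omega+\widehat y(V-\omega)+\langle u^\downarrow,\widehat d^{\,\downarrow}\rangle-\sigma\|u+w\|_*,$$
$$\bar V\ge\omega+y(V-\omega)-\langle w,e\rangle.$$
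The sorted inner product is a nonnegative combination of the $T_j(\widehat d)$ with total weight at most $6R$. Subtracting the two inequalities gives
$$F(\widehat P,V)-\bar V\le(\widehat y-y)(V-\bar V)+12R\zeta+G_N(d,e,u,w).$$
By Lemma 4, $\sum_ie_i|w_i-(\omega-\bar V)_+|\le1+8J$. Dividing $u$ and $w$ by $6+8J$ therefore yields a configuration. By homogeneity, $G_N(d,e,u,w)\le(6+8J)\beta(N)$.

Using the variance bound of Lemma 4, we obtain $F(\widehat P,V)\le\bar V+C_1\mathcal E(1+J)$. Since $0<\psi'\le3/2$, (8) gives (6).

*Proof of (7).* Now let $(\omega,z)$ be optimal for $(P,U)$ as in Lemma 1. The vector $\omega+z$ takes values in $[\min U,\max U]$ and equals $U$ on the support of $Q$. Since $P\le Q+d$,
$$\mathrm{Var}_P(z)\le\mathrm{Var}_Q(U)+m\,\mathrm{sp}(U)^2\le C(RJ+mR^2).$$
Outside probability $\exp(-\ell)$, Bernstein's inequality gives
$$F(\widehat P,U)\ge F(P,U)+(\widehat P-P)z\ge F(P,U)-C_1\mathcal E(1+J).$$
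Combine this with (8) and $\bar V\ge F(P,V)$. ∎

### 9.2 Proof of Theorem 1

Take $\ell=C\log(SAHN/\delta)$. We show that the error is at most $CH\lambda\Lambda$. This is trivial if $\lambda\Lambda>1/2$, so assume otherwise.

**First step: decoupling.** For $t\in[0,H]$, let $V^{s,t}$ equal $t$ at $s$ and satisfy the empirical optimality equation at all other states. It is independent of the samples drawn at $s$. By contraction it is unique and $1$-Lipschitz in $t$, and $\widehat V=V^{s,\widehat V(s)}$.

For each $(s,a)$, apply Lemma 5 to $V^\star$. Apply it also, conditionally on the other samples, to each $V^{s,t}$ of span at most $6R$ with $t$ on a grid of mesh $1/N$. All these conclusions hold together with probability at least $1-\delta$.

By Lemma 2, the grid vector nearest to $\widehat V$ has span at most $4R+2\le6R$. Both sides of (6) are Lipschitz in $V$ with a universal constant, because $F$ and order statistics are $1$-Lipschitz and $\lambda\Lambda\le1/2$. Since $1/N\le\lambda$, (6) holds at every pair for $V=\widehat V$, with its last term replaced by $-C\lambda$.

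**Second step: a Bellman subsolution.** Let $\Phi=\Phi_{\widehat V}$, $U=\psi(\widehat V)$ and $f(s)=F(\widehat P^0_{s,\widehat\pi(s)},\widehat V)$. The Bellman equation $\widehat V(s)=r(s,\widehat\pi(s))+\gamma f(s)$ gives $|\widehat V-f|\le1$. Hence
$$\gamma\Phi(f)\ge\Phi(\widehat V)-\Lambda-6(1-\gamma)R\Lambda\ge\Phi(\widehat V)-7\Lambda.$$
By (6),
$$\mathcal T^{\widehat\pi}U\ge\widehat V+\gamma\lambda\Phi(f)-C\lambda\ge U-C\lambda\Lambda.$$
Iterating, and using $U\ge\widehat V$, gives $V^{\widehat\pi}\ge\widehat V-CH\lambda\Lambda$.

The same calculation with (7), $V^\star$ and the empirical operator of $\pi^\star$ gives $\widehat V\ge V^\star-CH\lambda\Lambda$. Adding the two bounds proves the theorem. ∎

## 10 Proof of the lower bound: Theorem 2

Write $\xi=\sqrt{(R+mR^2)/N}$. It suffices to prove the bounds $cH\min\{1,\xi\}$ and $cH\min\{1,\beta_{c_0}(n)/\kappa\}$ separately.

### 10.1 Construction of the hard problem instances

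**Lemma 6.** *Fix a state $x$, a vector $v$ with $v(x)=0$ and $\|v\|_\infty\le R/8$, and $g\in(0,1]$. Put $v'=v+g|v|/4$. Let $P^+,P^-$ be independent random distributions such that the marginal laws of $N$ samples from them are within total variation $1/10$. Suppose there are constants $\theta,\theta'$ such that, with probability at least $9/10$:*

*(a) there are $Q^\pm\in\mathcal U(P^\pm)$ with $Q^\pm|v|\le1$;*

*(b) $Q^-v\le\theta-g$ and $F(P^+,v)\ge\theta$;*

*(c) $|F(P^+,v')-\theta'|\le g/100$.*

*Then every algorithm has, on some RMDP, error at least $Hg/300$ with probability at least $1/4$.*

*Proof.* On the stated event, let $Q^*$ attain $F(P^+,v')$ and put $Y=Q^*|v|$. Then
$$Q^*v'-Q^-v'\ge(\theta+gY/4)-(\theta-3g/4)=g(3+Y)/4.\tag{9}$$
Also $-5/4\le Q^-v'\le Q^*v'\le Q^+v'\le5/4$, so $|\theta'|\le1.26$.

*The instance.* Put $V=H/2+v'/8$. At a state $s\ne x$, every action has the row
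$$P_s=\frac{\mathbf 1_x+|v(s)|\mathbf 1_s}{1+|v(s)|}.$$
Let $Q_s$ attain $F(P_s,V)$, and give all actions at $s$ the reward $V(s)-\gamma Q_sV$.

The row $P_s$ has at most two atoms, so $Q_s$ moves mass at most $2\sigma$ by (2). Hence $|v'(s)-Q_sv'|\le5/4+5/8$. Together with $(1-\gamma)|v'(s)|\le1$, this shows that the reward lies in $[0,1]$.

For $\Psi=|v|+\mathbf 1_{\mathcal S\setminus\{x\}}$ we have $P_s\Psi=\Psi(s)-1$. Therefore
$$Q_s\Psi\le\Psi(s)-1+2\sigma(1+R/8)\le\Psi(s)-1/2.\tag{10}$$

At $x$, actions 1 and 2 both have reward $1/2-\gamma\theta'/8$. They receive the rows $P^+,P^-$ in uniformly random order. Any other action has reward $0$ and row $\mathbf 1_x$.

The data laws under the two orders are within total variation $1/5$. So the output policy $\pi$ gives weight more than $1/2$ to the action with row $P^+$ with probability at most $3/5$. Thus, with probability at least $3/10$, this weight is at most $1/2$ and (a)–(c) hold. We work on that event.

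*The error.* By (c), $\mathcal TV\ge V-\gamma g/800$. Hence $V^\star\ge V-\gamma Hg/800$.

Evaluate $\pi$ under the feasible rows $Q_s$, $Q^*$, $Q^-$ and $\mathbf 1_x$. The residual $V-r-\gamma QV$ vanishes away from $x$. At $x$ it equals $\gamma(\theta'-Qv')/8$ for actions 1 and 2, and the larger value $1/2$ for other actions. By (9), its average under $\pi$ is at least
$$\frac\gamma8\Big[\frac{g(3+Y)}8-\frac g{100}\Big].$$

Let $O\le H$ be the expected discounted number of visits to $x$, starting from $x$. One step from $x$ raises $\Psi$ by at most $2+Y/2$ in expectation. Since $\Psi\ge0=\Psi(x)$, (10) gives
$$0\le\sum_t\gamma^t\,\mathbb E[\Psi(s_{t+1})-\Psi(s_t)]\le(2+Y/2)O-(H-O)/2.$$
Thus $O\ge H/(5+Y)$, and
$$V^\star(x)-V^\pi(x)\ge\frac{\gamma Hg}8\Big(\frac3{40}-\frac2{100}\Big)\ge\frac{Hg}{300}.$$
Averaging over the random instance yields a fixed instance with the required probability. ∎

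### 10.2 The variance term

For $k\le S/2$ let $m_k=\sigma k/\varphi(2k)$. We have $m_1\le1/8$, $m_{k+1}\le2m_k$ and $m_{\lfloor S/2\rfloor}\ge m/3$. So we may choose $k$ with $m/4\le m_k\le1/2$.

Take disjoint sets $I,I'$ of size $k$ and a state $x\in I'$. Let $v=0$ on $I'$ and $v=R/8$ elsewhere. For $P_p=p\mathbf 1_I/k+(1-p)\mathbf 1_x$ with $p\ge m_k$,
$$F(P_p,v)=R(p-m_k)/8.$$
Indeed, moving mass $m_k$ uniformly from $I$ to $I'$ is feasible. By (2) on $I\cup I'$, no feasible perturbation adds more to $I'$.

Let $p^-=m_k+1/(8R)$ and $p^+=p^-+\min\{1/(8R),\sqrt{p^-/N}/20\}$. The KL divergence between the sample laws is at most $N(p^+-p^-)^2/(p^-(1-p^-))\le1/150$. By Pinsker's inequality, Lemma 6 applies to the deterministic rows $P_{p^\pm}$ with
$$g=R(p^+-p^-)/8\ge c\min\{1,\xi\}.$$

### 10.3 The sampling excess

Fix a configuration with $\|d\|_1\le1-c_0$, and let $G=G_n$. By (3), $G\le2\kappa$. We prove the bound $cHG/\kappa$. By Section 10.2 we may assume that $\xi\le1$ and $G\ge C_2\xi$ for a large universal $C_2$. In particular $d\neq0$.

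**Step 1: two priors.** Put $\ell=\log(100Sn)$, $\eta=2\ell/n$ and $K=\lceil\log_2(100S)\rceil$. For $i\in I$ let
$$h_i=\sqrt{d_i\eta}+\eta,\qquad q_i=\min\{d_i,h_i\}.$$
Considering $d_i\le\eta$ and $d_i>\eta$ separately shows that $q_i^2\le q_ih_i\le4d_i\eta$.

**Lemma 7.** *There are nonnegative variables $X_i^+,X_i^-$ with the same first $K$ moments such that*
$$X_i^-\ge d_i,\qquad X_i^+\ge d_i-q_i,\qquad\mathbb P(X_i^+=d_i-q_i)\ge\frac{h_i}{h_i+q_i},$$
$$|X_i^\pm-d_i|\le\frac{100K^2h_i}{c_0},\qquad\mu_i:=\mathbb EX_i^\pm-d_i\le\frac{c_0q_i}8,\qquad\mathbb E(X_i^\pm-d_i)^2\le28K\eta d_i.$$

*Proof.* Drop the index and let $b=100h/c_0\ge200h$. Interpolate at the nodes $0$, $2h$ and $bj^2$ for $1\le j\le K$. This gives coefficients $\lambda_t$ with $p(-q)=\sum_t\lambda_tp(t)$ for every polynomial $p$ of degree at most $K+1$. We have
$$\prod_{1\le i\le K,\ i\ne j}\frac{i^2}{|i^2-j^2|}=\frac{2(K!)^2}{(K-j)!(K+j)!}\le2.$$
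The Lagrange formula therefore gives
$$|\lambda_{bj^2}|\le\frac{2q(q+2h)}{bj^2(bj^2-2h)}\prod_i\Big(1+\frac q{bi^2}\Big)\le\frac{7qh}{(bj^2)^2},$$
$$0\le-\lambda_{2h}=\frac q{2h}\prod_i\frac{bi^2+q}{bi^2-2h}\le\frac{0.6q}h.$$
Hence $Z=\sum_t(\lambda_t)_+=1+\sum_t(-\lambda_t)_+$ lies in $[1,1+q/h]$.

Let $X^--d$ have mass $(\lambda_t)_+/Z$ at $t$. Let $X^+-d$ have mass $1/Z$ at $-q$ and mass $(-\lambda_t)_+/Z$ at $t$. The moments agree. Computing the first two under $X^-$ gives $\mu\le12qh/b$ and $\mathbb E(X^\pm-d)^2\le7Kqh$. ∎

Draw all these variables independently, and set $X_i^\pm=0$ outside $I$. Let $x\notin I$ be a state at which $w$ takes an $e$-weighted median. By (1), $\sum_ie_i|w_i-w_x|\le1$. Define
$$P^\pm=X^\pm+(1-\|X^\pm\|_1)\mathbf 1_x,$$
replacing this row by $\mathbf 1_x$ if $\|X^\pm\|_1>1$.

**Step 2: the priors are indistinguishable.** Put $N'=10N$. The hypothesis on $n$ gives $\sqrt{N'\eta}\le c_0/(800K^2)$. Consequently
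$$N'|X_i^\pm-d_i|\le\frac{\sqrt{N'd_i}+1}8,\qquad\nu^2:=\sum_i\mathbb E(X_i^\pm-d_i)^2\le\frac{10^{-6}c_0^2m}{N'}.\tag{11}$$
Since $\mathbb E\|X^\pm\|_1\le1-c_0/2$, Chebyshev's inequality gives $\mathbb P(\|X^\pm\|_1>1)\le10^{-5}$.

Draw a Poisson number of samples with mean $N'$. Given the row, the counts are independent Poisson variables. The Poisson mass function $p_a$ satisfies
$$\|\partial_a^jp_a\|_1\le\min\{2^j,\sqrt{j!/a^j}\}.$$
The first bound holds because the derivative is a $j$th difference. The second follows from Cauchy–Schwarz and the Charlier identity $\sum_k(\partial_a^jp_a(k))^2/p_a(k)=j!/a^j$.

Expand $p_{N'X_i^\pm}$ around $a=N'd_i$. The terms of order at most $K$ have equal expectations under the two priors. By (11), each term of order $j>K$ has $L_1$ norm at most $2^{-j}$. So the two mixtures for coordinate $i$ are within total variation $2^{-K}$.

Replace the count at $x$ by an independent Poisson variable with mean $N'(1-\mathbb E\|X^\pm\|_1)$, which is the same under both priors. Since $\mathrm{TV}(p_a,p_b)\le|a-b|/\sqrt b$, this costs at most $\nu\sqrt{2N'/c_0}\le10^{-3}$ under each prior. Finally, fewer than $N$ samples are drawn with probability at most $0.02$. The laws of $N$ samples are therefore within total variation
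$$S2^{-K}+2(10^{-3}+10^{-5})+0.02<1/10.$$

**Step 3: choosing the value function.** Let $f_i(t)=\mathbb E(X_i^+-t)_+$ and $\widehat d=\widehat d_n$. We claim that for all $t\ge0$,
$$\mathbb E(\widehat d_i-t)_+\le(f_i(t)-\mu_i)_++2\exp(-\ell).\tag{12}$$
By Bernstein's inequality, $\widehat d_i\in[a,b]:=[d_i-q_i,d_i+h_i]$ outside probability $2\exp(-\ell)$. Since $0\le\widehat d_i\le1$, this proves (12) for $t>b$.

For $t\le b$, bound $y\mapsto(t-y)_+$ by its chord over $[a,b]$. On the rest of $[0,1]$ the function exceeds the extended chord by at most $1$. Thus
$$\mathbb E(t-\widehat d_i)_+\le(t-a)_+\frac{h_i}{h_i+q_i}+2\exp(-\ell)\le\mathbb E(t-X_i^+)_++2\exp(-\ell).$$
Adding $d_i-t$ to both sides gives (12).

For $1\le j\le|I|$ we have $T_j(\widehat d)\le jt+\sum_{i\in I}(\widehat d_i-t)_+$. Hence (12) implies
$$\mathbb ET_j(\widehat d)-\frac1n\le\inf_{t\ge0}\ \max_{y\in[0,1]^I}\Big\{jt+\sum_iy_i(f_i(t)-\mu_i)\Big\}.$$
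The expression is linear in $y$ on a compact convex set, and convex and continuous in $t$. The minimax theorem gives a *deterministic* $y^j\in[0,1]^I$ with
$$jt+\sum_iy_i^jf_i(t)\ge\mathbb ET_j(\widehat d)+\langle y^j,\mu\rangle-\frac1n\qquad\text{for all }t\ge0.\tag{13}$$

Write $u^\downarrow=\sum_{j\le|I|}\alpha_j\mathbf 1_{\{1,\dots,j\}}$, where $\alpha_j\ge0$ and $\sum_j\alpha_j\le R$. Extend $y^j$ and $\mu$ by zero outside $I$, and define
$$W=\sum_j\alpha_jy^j-w+w_x\mathbf 1.$$
Then $W(x)=0$ and $\|W\|_\infty\le2R$.

**Step 4: the robust values differ by $G$.** In this step, statements about $P^\pm$ are made on the event $\|X^\pm\|_1\le1$. Put $\theta_0=\langle W,\mu+e\rangle$.

Because $X^-\ge d$, the row $Q^-=P^--d+e$ is feasible. It satisfies
$$Q^-W=\theta_0+\langle W,X^--\mathbb EX^-\rangle,\tag{14}$$
and the last term has standard deviation at most $2R\nu\le2\xi$.

For $P^+$ we construct a dual certificate. Let $z^j$ maximize $\langle z,X^+\rangle$ subject to $0\le z\le y^j$ and $\|z\|_1\le j$. Linear programming duality and (13) give
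$$\langle z^j,X^+\rangle=\min_{t\ge0}\Big\{jt+\sum_iy_i^j(X_i^+-t)_+\Big\}\ge\mathbb ET_j(\widehat d)+\langle y^j,\mu\rangle-\frac1n-Z_j,$$
where $Z_j=\sup_{t\ge0}\big|\sum_iy_i^j\big((X_i^+-t)_+-f_i(t)\big)\big|$.

We have $\mathbb EZ_j\le4\nu$. To see this, let $U_i$ be uniform between $d_i$ and $X_i^+$, so that
$$(X_i^+-t)_+-(d_i-t)_+=(X_i^+-d_i)\,\mathbb P(U_i>t\mid X_i^+).$$
With independent random signs $\epsilon_i$, symmetrization and Jensen's inequality give
$$\mathbb EZ_j\le2\,\mathbb E\sup_t\Big|\sum_i\epsilon_iy_i^j(X_i^+-d_i)\mathbf 1\{U_i>t\}\Big|.$$
Given $X^+$ and $U$, these are partial sums in a fixed order. Doob's $L_2$ inequality bounds the right side by $4\nu$.

Let $z=\sum_j\alpha_jz^j$. For every $k$,
$$T_k(z)\le\sum_j\alpha_j\min\{j,k\}=T_k(u).$$
Both $z$ and $u$ are supported in $I$, where $w$ vanishes. It follows that $\|z-w\|_*\le\|u+w\|_*$. Also $w_x+z-w\le W$, so Lemma 1 yields
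$$F(P^+,W)\ge\langle z,X^+\rangle+w_x\|X^+\|_1-\sigma\|u+w\|_*\ge\theta_0+G-Z'.\tag{15}$$
Here we used $\|d\|_1=\|e\|_1$, and
$$Z'=\frac Rn+\sum_j\alpha_jZ_j+R\,\big|\|X^+\|_1-\mathbb E\|X^+\|_1\big|.$$
Since $R/n\le\xi^2\le\xi$, we have $\mathbb EZ'\le6\xi$.

**Step 5: applying Lemma 6.** Set
$$v=\frac W{400\kappa},\qquad g=\frac G{800\kappa}\le1,\qquad\theta=\frac{\theta_0+3G/4}{400\kappa}.$$

For (a), form $Q^\pm$ from $P^\pm$ by removing $\min\{X^\pm,d\}$ and adding the multiple of $e$ with the same mass. These rows are feasible, and $Q^-$ agrees with Step 4. They satisfy
$$Q^\pm|W|\le1+2R\sum_i(X_i^\pm-d_i)_+.$$
By Lemma 7, $\mathbb E(X_i^\pm-d_i)_+\le2q_i$. Moreover $\sum_iq_i\le\min\{m,2\sqrt{mS\eta}\}\le\min\{m,\sqrt{mS/N}\}$. The right side of the display thus has mean at most $4\kappa$, and (a) fails with probability at most $2/100$.

For (b), use (14), (15), $G\ge C_2\xi$ and Markov's inequality. For large $C_2$, the failure probability is at most $2/100$.

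For (c), the dual formula over pairs satisfying (5) extends $F(P^+,v')$ to all values of $X^+$. This extension is $\mathrm{sp}(v')$-Lipschitz in each coordinate. By the Efron–Stein inequality, its standard deviation is at most $\mathrm{sp}(v')\nu\le\xi/(80\kappa)$. Let $\theta'$ be its mean. For large $C_2$, (c) fails with probability at most $1/100$.

Including the events $\|X^\pm\|_1>1$, the total failure probability is below $1/10$. Lemma 6 gives error at least $cHG/\kappa$. Choosing a configuration with $G\ge\beta_{c_0}(n)/2$ proves Theorem 2. ∎

## 11 Proofs of Proposition 1 and Corollary 1

### 11.1 Proof of Proposition 1

**Lower bounds.** Let $d$ and $e$ equal $m/S$ on complementary halves of $\mathcal S$. For $t\in[0,1]$, let $u$ equal $R(1+t)/2$ on half of $I$ and $R(1-t)/2$ on the other half. Let $w=R/2$ on $I^c$.

The difference of two counts in $I$ has variance $2Nm/S\ge2$, and its fourth moment is at most four times the squared variance. By Hölder's inequality its mean absolute value is at least $c\sqrt{Nm/S}$. Pair the states of $I$ and give the larger price to the larger count in each pair. This shows that
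$$G_N\ge\tfrac R2\big(m+ct\sqrt{mS/N}\big)-\sigma\|u+w\|_*.$$

For $L_2$, the subtracted term is at most $\frac R2m(1+t^2/4)$. Take $t=c\sqrt{S/(mN)}$.

For $T_k$, the dual norm is $\max\{\|\cdot\|_\infty,\|\cdot\|_1/k\}$. Take $t=\min\{1,S/k-1\}\ge1-k/S$, for which the subtracted term equals $Rm/2$.

**Upper bounds.** Consider any configuration, and arrange $\bar d$ on $I$ in the order of $u$. The vector $y=\bar d+e$ has $\|y\|_1\le m$ and $\|y\|\le\mathbb E\|\widehat d_N+e\|$. Shrinking $y$ radially into the ball gives
$$G_N\le\frac{Rm}\sigma\big(\mathbb E\|\widehat d_N+e\|-\sigma\big)_+.\tag{16}$$
For $L_2$ we have $\mathbb E\|\widehat d_N+e\|_2^2\le\sigma^2+m/N$ and $m=\sigma\sqrt S$. This proves (a).

For (b), the case $k\le S/2$ follows from (3), and the case $k=S$ from (16). Otherwise $m/\sigma\le2$, and the $(S-k)$th smallest entry $\tau$ of $d+e$ is at most $2m/S$. Replacing $d$ by $\widehat d_N$ lowers the sum of the $S-k$ smallest entries by at most
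$$(S-k)\max_i\big(\min\{d_i,\tau\}-\widehat d_{N,i}\big)_+.$$
By the binomial lower-tail bound, the maximum has mean at most $C\sqrt{\tau\log S/N}$. The expected sum of all entries is unchanged, so (16) proves (b). ∎

### 11.2 Proof of Corollary 1

First take $\sigma=a_S/8$ and $H=1/\sigma$, so that $m=1/8$ and $R=H$. For large $N$, Theorem 2 gives expected error at least $cH^2/\sqrt N$. Hence $H\le CM$, so $a_S\ge c/M$. The first claim follows from (2).

Next take $\gamma=1/2$, so that $\kappa\le3$. Put $k_0=\lfloor S/2\rfloor$ and $b_k=a_k-a_{k_0}$. For $n\le k_0$, let $d$ be flat on $k_0$ states and $e$ flat on $n$ other states, each with mass $1/16$. Choose $\sigma=(a_{k_0}+a_n)/16\le1/8$.

Let $w=a_{2n}$ on the support of $e$, and let $u=a_{2n}$ on $n$ states in the support of $d$. Then $\|u+w\|_*=1$ by (2). Since $\widehat d_n$ has at most $n$ nonzero entries,
$$G_n=a_{2n}/8-\sigma=(b_{2n}-b_n/2)/8.$$
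Apply Theorem 2 with $c_0=1/2$ and the largest admissible $N$. It gives
$$b_{2n}\le b_n/2+C\sqrt{M\log^5(2S)/n}.$$
If no $N\ge1$ is admissible, this inequality is trivial. Since $b_1\le1$, induction along powers of two yields $\sqrt n\,b_n\le C\sqrt{M\log^5(2S)}$. Monotonicity of $b_k$ extends the bound to every $k\le S/2$. ∎
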